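# Progressive Importance Pruning in Federated Split Learning: The Exact Worst-Case Exponent for Strongly Convex Losses above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lightweight federated split learning (FedSL) shrinks the client-side model by removing its least important weights along a cubic sparsity schedule. Its convergence bound measures the damage by the norm of the weights, and so does not improve when the model is redundant. In this paper, we determine how well such pruning competes with the best model of the same sparsity. We assume a smooth, strongly convex loss with condition number $\kappa$, exact retraining, no regrowth, and scores proportional to magnitudes up to a factor $\Lambda$. Let $\gamma=\Lambda^2(\sqrt\kappa-1)^2$. If $\gamma>1$ and at least logarithmically many weights are kept, the worst-case ratio of excess losses after removing $m$ weights in $T$ rounds is $\min\{T^3,m\}^{\gamma+o(1)}$. If $0<\gamma<1$, the exponent is strictly below $\gamma$. For $\gamma>1$, wide least-squares problems attain the full exponent when weights are pruned in groups of two or more, and at least $3/8$ of it for single weights. Finally, the lower bound persists for the stochastic FedSL iteration with vanishing learning rates, started at the dense optimum and run without dropout.

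## I. Introduction

Federated split learning (FedSL) places the first layers of a model on edge devices and the rest on a server [2]. To lighten the devices further, the authors in [1] prune the client-side model during training. They rank weights by the first-order score $|w_ig_i|$ of [3] and follow the cubic schedule of [4], which remains in use for large language models [5]. They attribute the good results of moderate pruning to the redundancy of the network.

Redundancy does not appear in their analysis. The pruning term of [1, Theorem 1] is proportional to the final pruning rate times a bound on the squared weight norm. It stays the same when an almost lossless sparse model exists, and it does not depend on the shape of the schedule. The natural improvement would replace the weight norm by the excess loss of the best sparse model.

Guarantees of this kind are known when pruned weights may return. The authors in [6] showed that hard thresholding matches the best $s$-sparse model with $O(\kappa^2s)$ weights, and the authors in [7] achieved $O(\kappa s)$. Second-order variants were analyzed in [8]. Without regrowth, the closest results concern least squares. The authors in [9] proved that backward elimination is optimal when the optimal residual is small enough, and the authors in [10] gave an explicit condition that also covers magnitude pruning. Similarly, the authors in [11] proved support recovery for iterative magnitude pruning. One-shot pruning was analyzed in [12] and compared empirically with iterative pruning in [13].

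However, these results do not give the approximation ratio of progressive pruning outside the recovery regime, and we know of no published work that determines its exponent. Our contributions are listed below. They concern smooth, strongly convex losses, no regrowth, and scores within a factor $\Lambda$ of magnitudes. All but the last assume exact retraining.

- We bound the ratio by $O(N^\gamma)$, where $\gamma=\Lambda^2(\sqrt\kappa-1)^2$ and $N$ measures how finely the schedule approaches its target. For $\gamma>1$ we prove a matching lower bound $N^{\gamma-\epsilon}$, which holds against any benchmark with at least a constant times $\ln N$ weights.
- We show that the exponent is strictly below $\gamma$ when $0<\gamma<1$. For magnitude pruning, the formula $(\sqrt\kappa-1)^2$ is thus correct for $\kappa>4$ and incorrect for $1<\kappa<4$.
- For $\gamma>1$, we construct wide least-squares problems with exponent arbitrarily close to $\gamma$ under group pruning, and to $3\gamma/8$ under single-weight pruning.
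- For $\gamma>1$, we transfer the lower bound to the stochastic iteration of [1], started at the dense optimum, without dropout and with vanishing learning rates. This holds for any fixed number of clients, aggregation interval and quantizer precision.

Our first construction uses the interpolation theorem of [14], in the manner of performance estimation. The harmonic sum in the upper bound is familiar from reverse greedy algorithms [15].

## II. System Model

We consider a model $\mathbf w=(\mathbf w_{\mathbf c};\mathbf w_{\mathbf s})$ with global loss $F$, minimizer $\mathbf w^*$ and minimum $F^*$. The client-side part consists of $d$ prunable *units*. A unit is a single weight, or a group of weights of a fixed size such as a neuron. The server-side part is never pruned.

### A. Progressive Importance Pruning

Let $m=\rho_fd\ge1$ units be removed in total, and let $d_f=d-m$. The set $S_t$ of units that survive round $t$ has size

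$$|S_t|=d_f+\lfloor m(1-t/T)^\alpha\rfloor,\qquad t=0,\dots,T,\tag{1}$$

where $\alpha\ge1$ is fixed. The schedule of [1] has $\alpha=3$. Starting from $\mathbf w_0=\mathbf w^*$, round $t$ has three steps.

*1) Importance Estimation:* Each unit $i\in S_{t-1}$ receives a score. In [1] this is $|\mathbf w_{t-1,i}^{\mathsf T}\mathbf g_i|$, where $\mathbf g$ is a stochastic gradient at $\mathbf w_{t-1}$.

*2) Client-Side Pruning:* The units with the lowest scores are removed permanently, until (1) holds. Ties are broken arbitrarily.

*3) Retraining:* The new model $\mathbf w_t$ minimizes $F$ over the surviving units and the server-side weights.

Step 3 removes the optimization error and isolates the effect of pruning. We return to stochastic updates in Corollary 1.

### B. Sparse Benchmark

For $s\le d_f$, let $\mathcal E_s$ be the minimum of $F(\mathbf w)-F^*$ over models with at most $s$ nonzero units. We define

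$$n_t=|S_t|-s,\qquad n_*=d_f-s+1+mT^{-\alpha},\qquad N=\frac{n_0}{n_*}.\tag{2}$$

For a benchmark of the same sparsity, $s=d_f$, the quantity $N$ is within a factor of two of $\min\{T^\alpha,m\}$. For $s\le d_f/2$ and large $T$, it is of order $1/(1-\rho_f)$.

## III. Convergence Analysis

In this section, we compare $F(\mathbf w_t)-F^*$ with $\mathcal E_s$ under two assumptions.

**Assumption 1.** *The loss $F$ is $\beta$-smooth and $\mu$-strongly convex, with $\kappa=\beta/\mu>1$.*

**Assumption 2.** *In round $t$, the score of each surviving unit is $\zeta_{t,i}\|\mathbf w_{t-1,i}\|$, where $\zeta_{t,i}>0$ and $\max_i\zeta_{t,i}\le\Lambda\min_i\zeta_{t,i}$.*

For single weights and the score of [1], Assumption 2 says that $g_{\max}/g_{\min}\le\Lambda$ for the absolute gradient entries of the survivors. Magnitude pruning is the case $\Lambda=1$.

Scaling $F$ changes neither the models $\mathbf w_t$ nor the loss ratio. We therefore take $\mu\beta=1$, so that $\beta=\sqrt\kappa$, and write

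$$c=\beta+\mu-2,\qquad\gamma=\Lambda^2\beta c=\Lambda^2(\sqrt\kappa-1)^2,\qquad E_t=2(F(\mathbf w_t)-F^*).$$

**Lemma 1** ([14, Theorem 4]). *Let*

$$\mathcal Q(\mathbf u,\mathbf v)=\frac{\|\mathbf u\|^2+\|\mathbf v\|^2-2\mu\langle\mathbf u,\mathbf v\rangle}{2(\beta-\mu)}.$$

*Finitely many triples $(\mathbf w^i,\mathbf g^i,F_i)$ are the points, gradients and values of a function satisfying Assumption 1 if and only if, for all $i,j$,*

$$F_j\ge F_i+\langle\mathbf g^i,\mathbf w^j-\mathbf w^i\rangle+\mathcal Q(\mathbf w^j-\mathbf w^i,\mathbf g^j-\mathbf g^i).$$

**Lemma 2.** *Under Assumption 1, the vectors $\mathbf y_t=\mathbf w_t-\nabla F(\mathbf w_t)$ satisfy $\|\mathbf y_{t'}-\mathbf y_t\|^2\le c(E_{t'}-E_t)$ for $t\le t'$.*

**Lemma 3.** *Let $f_t=(n_{t-1}-n_t)/n_{t-1}$, with $f_t=0$ if nothing is removed. Let $N_t=\min\{N,(T/(T-t+1))^\alpha\}$. Then $\sum_{u\le t}f_u\le1+\ln(3N_t)$. If $n_{t-1}\ge n_*$, then also $f_t\le(1+2\alpha)(n_*/n_{t-1})^{1/\alpha}$.*

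**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, for $1\le t\le T$,*

$$F(\mathbf w_t)-F^*\le\frac{e^2\kappa}{(\sqrt\kappa-1)^2}\,(3eN_t)^{\gamma}\,\mathcal E_s.\tag{3}$$

*If $\gamma>1$, then $\frac1T\sum_{t=1}^T\|\nabla F(\mathbf w_t)\|^2\le CN^{\gamma-1/\alpha}\mathcal E_s$, where $C$ depends only on $\kappa,\Lambda,\alpha$.*

*Proof:* See Appendix A, which also proves Lemmas 2 and 3. ∎

**Theorem 2** (Matching lower bound). *Fix $\kappa,\Lambda,\alpha$ with $\gamma>1$, and let $\epsilon>0$. There are constants $C,N_0$ such that the following holds for single-weight units whenever $N\ge N_0$ and $s\ge C\ln N$.*

*There are a loss $F$ satisfying Assumption 1, with $\mathcal E_s>0$, and a smooth compactly supported function $\chi$ with these properties. For any $\sigma>0$, draw the stochastic gradients from the two equally likely sample losses $F\pm\sigma\chi$. Then the scores $|w_ig_i|$ satisfy Assumption 2, and every run has*

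$$F(\mathbf w_T)-F^*\ge N^{\gamma-\epsilon}\mathcal E_s,\qquad\frac1T\sum_{t=1}^T\|\nabla F(\mathbf w_t)\|^2\ge N^{\gamma-1/\alpha-\epsilon}\mathcal E_s.\tag{4}$$

*Proof:* See Appendix B. ∎

**Theorem 3** (Sharpness of the threshold). *Under Assumptions 1 and 2 with $0<\gamma<1$, we have $F(\mathbf w_T)-F^*\le CN^{\gamma-\delta}\mathcal E_s$, where $C$ and $\delta>0$ depend only on $\kappa,\Lambda,\alpha$.*

*Proof:* See Appendix C. ∎

**Theorem 4** (Least squares). *Fix $\kappa,\Lambda,\alpha$ with $\gamma>1$, and let $\epsilon>0$. Let $T$ be sufficiently large, and let $m$ and $d_f$ be sufficiently large in terms of $T$. There are a quadratic loss and scores satisfying Assumptions 1 and 2 such that*

$$F(\mathbf w_T)-F^*\ge T^{\alpha\bar\gamma-\epsilon}\mathcal E_{d_f}>0.$$

*Here $\bar\gamma=\gamma$ if the units have size at least two, and $\bar\gamma=3\gamma/8$ if they are single weights.*

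*Proof:* See Appendix D. ∎

We now return to the iteration of [1], with single weights and $\alpha=3$. In every round, each of $K$ clients draws a sample, prunes its own model to size (1), and takes one step of size $\eta$ along its masked, $q$-bit quantized gradient. The client-side models are averaged every $I$ rounds. Masks persist and are nested, as in [1, Appendix A], and dropout is switched off.

**Corollary 1.** *Let $\gamma>1$ and $\epsilon>0$. There is a constant $C$ such that, for large $m$ and $d_f\ge C\ln m$, some instance of Theorem 2 has the following property. Give both samples to every client, start at $\mathbf w^*$, and fix any $K,I,q\ge1$ and $\sigma>0$. If $\eta\to0$ and $\eta T\to\infty$, then with probability tending to one the averaged models satisfy (4) with $N$ replaced by $m$ and $s=d_f$.*

*Proof:* See Appendix E. ∎

**Remark 1.** The lower bounds do not contradict [1, Theorem 1]. They show that replacing its weight norm by $\mathcal E_{d_f}$ costs a factor of at least $m^{\gamma-1/3-\epsilon}$, even with identical clients and a strongly convex loss. Under exact retraining and Assumption 2, that exponent is also sufficient.

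**Remark 2.** The growth comes from ranking the units again after retraining. Suppose they are ranked once at $\mathbf w^*$ and removed in that order, along any schedule. Let $B$ be the removed set and $Z$ the zero set of the benchmark. The usual one-shot argument bounds the excess loss by $\frac\beta2\|\mathbf w^*_B\|^2\le\frac\beta2\Lambda^2\|\mathbf w^*_Z\|^2\le\Lambda^2\kappa\,\mathcal E_s$.

## IV. Numerical Examples

Table I evaluates Theorems 1 and 2 and Remark 2; it is not a simulation. We take $s=d_f$, a fixed $\rho_f\in(0,1)$ and $m\ge T^3$, and omit factors $T^{o(1)}$.

**Table I.** Worst-case ratio $(F(\mathbf w_T)-F^*)/\mathcal E_{d_f}$.

| $\kappa$ | $\Lambda$ | Ranking once | Linear schedule | Cubic schedule |
|---|---|---|---|---|
| 9 | 1 | $\le9$ | $T^4$ | $T^{12}$ |
| 16 | 1 | $\le16$ | $T^9$ | $T^{27}$ |
| 2.25 | 4 | $\le36$ | $T^4$ | $T^{12}$ |

The slow finish of the cubic schedule cubes the worst-case ratio of the linear one. The last row shows that uneven gradient noise can outweigh good conditioning. Since $\gamma$ grows as $\Lambda^2$, the score $|w_ig_i|$ has no polynomial guarantee at any $\kappa>1$ unless the noise is restricted. These are asymptotic worst cases, and they do not predict the behavior of typical networks.

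## V. Conclusion

In this paper, we found the worst-case exponent of progressive pruning with exact retraining on smooth, strongly convex losses. It equals $\gamma=\Lambda^2(\sqrt\kappa-1)^2$ when $\gamma>1$, and it is strictly smaller when $0<\gamma<1$. We did not determine its value for $\gamma\le1$. For single-weight least squares with $\gamma>1$, we located it only between $3\gamma/8$ and $\gamma$. Upper bounds under inexact retraining or dropout also remain open.

## Appendix

### A. Proof of Lemmas 2 and 3 and Theorem 1

*Lemma 2.* Let $\mathbf u=\mathbf w_{t'}-\mathbf w_t$, $\mathbf v=\nabla F(\mathbf w_{t'})-\nabla F(\mathbf w_t)$ and $D=E_{t'}-E_t$. The gradient at $\mathbf w_t$ is supported on units that are zero in both models, so it is orthogonal to $\mathbf u$. The two inequalities of Lemma 1 for this pair therefore read

$$\mathcal Q(\mathbf u,\mathbf v)\le D/2\le\langle\mathbf u,\mathbf v\rangle-\mathcal Q(\mathbf u,\mathbf v).\tag{5}$$

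In particular $\langle\mathbf u,\mathbf v\rangle\ge2\mathcal Q$. Since $\mu<1$,

$$\|\mathbf u-\mathbf v\|^2=2(\beta-\mu)\mathcal Q-2(1-\mu)\langle\mathbf u,\mathbf v\rangle\le2c\mathcal Q\le cD.$$

*Lemma 3.* Put $x=1-(t-1)/T$, and let $t'\le t$ be the last round that removes a unit. Then

$$n_{t'-1}\ge d_f-s+\max\{1,\lfloor mx^\alpha\rfloor\}\ge\frac{d_f-s+1+mx^\alpha}{3}\ge\frac{n_0}{3N_t}.$$

The first claim follows from $f_{t'}\le1$ and $f_u\le\ln(n_{u-1}/n_u)$ for $u<t'$. For the second, $mx^\alpha\le2n_{t-1}$ gives

$$n_{t-1}-n_t\le1+\alpha mx^{\alpha-1}/T\le1+2\alpha\,n_{t-1}^{1-1/\alpha}n_*^{1/\alpha},$$

and we divide by $n_{t-1}\ge n_*\ge1$.

*Theorem 1.* Let $Z$ be a set of $d-s$ units on which the benchmark vanishes, and let $G_t=Z\cap S_t$. Then $|G_t|\ge n_t$. Strong convexity gives $\|\mathbf w^*_Z\|^2\le ca^2$, where $a^2=2\mathcal E_s/(\mu c)$. Let $\mathbf z_t$ be the restriction of $\mathbf y_t$ to $Z$. Since $\mathbf y_0=\mathbf w^*$, Lemma 2 gives

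$$\|\mathbf z_t\|\le\sqrt c\,(\sqrt{E_t}+a).\tag{6}$$

Note that $\mathbf z_t$ agrees with $\mathbf w_t$ on $G_t$.

Let $B$ be the set removed in round $t$. Its mean squared score is at most that of $G_{t-1}$, and the gradient at $\mathbf w_{t-1}$ vanishes on $B$. Thus

$$E_t-E_{t-1}\overset{(a)}\le\beta\|\mathbf w_{t-1,B}\|^2\overset{(b)}\le\beta\Lambda^2f_t\|\mathbf z_{t-1}\|^2\overset{(c)}\le\gamma f_t(\sqrt{E_{t-1}}+a)^2,\tag{7}$$

where (a) uses smoothness and retraining, (b) uses Assumption 2, and (c) uses (6).

If $a=0$, all $E_t$ vanish by induction. Otherwise, consider the concave function

$$\Phi(E)=\int_0^E\frac{dx}{(\sqrt x+a)^2}=2\ln\Big(1+\frac{\sqrt E}a\Big)-\frac{2\sqrt E}{\sqrt E+a}\ge\ln\frac E{a^2}-2.$$

By (7), $\Phi(E_t)-\Phi(E_{t-1})\le\gamma f_t$. Lemma 3 and $\mu c=(\sqrt\kappa-1)^2/\kappa$ now give (3). The gradient bound follows from $\|\nabla F\|^2\le2\beta(F-F^*)$ and

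$$\frac1T\sum_{t=1}^TN_t^\gamma\le\int_0^\infty\min\{N,x^{-\alpha}\}^\gamma dx=\frac{\alpha\gamma}{\alpha\gamma-1}N^{\gamma-1/\alpha}.$$

### B. Proof of Theorem 2

Equality in (7) requires two different behaviors. Each removal must meet curvature $\beta$, while the accumulated displacement of the removed weights must meet curvature $\sqrt{\mu\beta}=1$. We convert the first into the second with a few large *decoy* weights, which retraining shrinks before they are removed. The conversion is spread over $M$ dyadic time scales, so that it has little effect on any one pair of rounds.

*Step 1: The path.* Fix $b\in(1,\beta)$ with $\gamma'=\Lambda^2(b-1)^2>1$, and put $c'=b+1/b-2=\gamma'/(b\Lambda^2)$. In Steps 1 and 2, implied constants depend only on $b$ and $\Lambda$.

Take integers $M$ and $J<R$. The coordinates are $\ell=0,\dots,R-1$, and in *state* $i\le J$ those with $\ell<i$ have been removed. For $0\le i<R$, define

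$$r_i=R-i,\qquad\tau_i=\ln(R/r_i),\qquad\Gamma_i=e^{\gamma'\tau_i},\qquad\theta_i=\sqrt{c'\Gamma_i/r_i}.$$

We assume that some integer $z$ satisfies

$$z\ge M+2^{M+1}\tau_J,\qquad r_J\ge M2^{M+2}z.\tag{8}$$

For $p=1,\dots,M$, *class* $p$ consists of the coordinates $\ell\equiv p\pmod M$ and has scale $h=2^{-p}$. For each integer $0\le k\le\tau_J/h$, choose one coordinate of this class with $\tau_\ell\in[kh,(k+1)h)$ as its $k$-th decoy. Such a coordinate exists, since the interval contains at least $r_Jh/2-1\ge M$ consecutive indices. Give this decoy the amplitude

$$A_\ell=\sqrt{(e^{\gamma'(k+1)h}-e^{\gamma'kh})/M}.$$

There are at most $z$ decoys in total. Let $\phi^i_\ell=(1-|\tau_\ell-\tau_i|/h)_+$ and $\psi(x)=\min\{1,x_+\}$. For $0\le i\le J$, set

$$\begin{aligned}w^i_\ell&=\mathbf 1\{\ell\ge i\}\,\theta_i\big(1+(\Lambda-1)\phi^i_\ell\big)+A_\ell\,\psi(k-1-\tau_i/h),\\g^i_\ell&=-\mathbf 1\{\ell<i\}\,b\Lambda\theta_i\phi^i_\ell-A_\ell\,\psi(\tau_i/h-k-1),\\F_i&=(\Gamma_i-1)/2,\end{aligned}\tag{9}$$

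where the terms with $A_\ell$ are present only for decoys.

The decoy term of $w^i_\ell$ vanishes when $\tau_\ell\le\tau_i+h$, and that of $g^i_\ell$ vanishes when $\ell\ge i$. Hence $\mathbf w^i$ is supported on $\{\ell\ge i\}$ and $\mathbf g^i$ on $\{\ell<i\}$.

*Step 2: Pairs of states.* Fix $i<j\le J$, and write

$$\mathbf u=\mathbf w^j-\mathbf w^i,\quad\mathbf v=\mathbf g^j-\mathbf g^i,\quad\tau=\tau_j-\tau_i,\quad D=\Gamma_j-\Gamma_i\ge\tfrac12\Gamma_j\min\{\tau,1\}.$$

We claim that

$$\langle\mathbf u,\mathbf v\rangle=\big(1+O(M^{-1/2})\big)D,\qquad\|\mathbf u\|^2+\|\mathbf v\|^2\le\big(b+1/b+O(M^{-1/2})\big)D.\tag{10}$$

Let $D_p$ be the sum of $b\Lambda^2\theta_\ell^2$ over the coordinates of class $p$ in $[i,j)$. We have $b\Lambda^2\theta_\ell^2=(1+O(1/r_J))(\Gamma_{\ell+1}-\Gamma_\ell)$. These terms increase with $\ell$, so two class sums differ by $O(\theta_j^2)$. Together with (8), this gives, for every class,

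$$\sum_pD_p=\big(1+O(1/M)\big)D,\qquad D_p=\frac DM+O\Big(\frac{\Gamma_jh}M\Big),\qquad z\theta_j^2=O\Big(\frac{\Gamma_jh}M\Big).\tag{11}$$

For any state $i'$, a class has $O(r_{i'}h/M)$ coordinates with $|\tau_\ell-\tau_{i'}|\le2h$. It also has $O(1)$ decoys with $|kh-\tau_{i'}|\le3h$, and each of them has $A_\ell^2=O(\Gamma_{i'}h/M)$. We use these counts to approximate $(\mathbf u,\mathbf v)$ on each class by a pair $(\bar{\mathbf u},\bar{\mathbf v})$.

*Classes with $h\ge\tau$.* Take $\bar u_\ell=-\Lambda\theta_\ell\mathbf 1\{i\le\ell<j\}$ and $\bar v_\ell=b\bar u_\ell$. On this class,

$$\langle\bar{\mathbf u},\bar{\mathbf v}\rangle=D_p,\qquad\|\bar{\mathbf u}\|^2+\|\bar{\mathbf v}\|^2=(b+1/b)D_p.$$

We have $\theta_j-\theta_i=O(\theta_j\tau)$ and $|\phi^j_\ell-\phi^i_\ell|\le\tau/h$. For $i\le\ell<j$, both $\phi^i_\ell$ and $\phi^j_\ell$ are at least $1-\tau/h$.

Apart from the decoy terms, the entrywise error is therefore $O(\theta_j\tau/h)$ when $|\tau_\ell-\tau_j|\le2h$. It is $O(\theta_j\tau)$ on the other $O(r_j/M)$ coordinates $\ell\ge j$, and zero elsewhere. Only decoy terms with $|kh-\tau_j|\le3h$ change, each by at most $A_\ell\tau/h$. The squared error on the class is thus $O(\Gamma_j\tau^2/(hM))$.

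*Classes with $h<\tau$.* Let $x^i_\ell=\theta_i\mathbf 1\{\ell\ge i\}$ on all $R$ coordinates, so that $\|\mathbf x^i\|^2=c'\Gamma_i$. Since $\gamma'>1$, the product $\theta_ir_i$ increases with $i$. Hence $\langle\mathbf x^i,\mathbf x^j\rangle\ge\|\mathbf x^i\|^2$, and

$$\|\mathbf x^j-\mathbf x^i\|^2\le c'D.$$

This difference is constant on $[i,j)$ and on $[j,R)$. Its squared norm on one class is therefore at most $c'D/M+2\theta_j^2$.

Off the decoys, take $\bar u_\ell=x^j_\ell-x^i_\ell$ and $\bar v_\ell=0$. On the decoys, take $\bar u_\ell=\bar v_\ell=-A_\ell\mathbf 1\{\tau_i\le kh<\tau_j\}$. The squares of these decoy entries telescope to $D/M+O(\Gamma_jh/M)$. By (11) and $c'+2=b+1/b$, on this class,

$$\langle\bar{\mathbf u},\bar{\mathbf v}\rangle=D_p+O\Big(\frac{\Gamma_jh}M\Big),\qquad\|\bar{\mathbf u}\|^2+\|\bar{\mathbf v}\|^2\le(b+1/b)D_p+O\Big(\frac{\Gamma_jh}M\Big).$$

The error has three sources:

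- the terms of (9) containing $\phi^i$ or $\phi^j$;
- the decoys with $kh$ within $2h$ of $\tau_i$ or $\tau_j$;
- the entries of $\mathbf x^j-\mathbf x^i$ on decoys.

Each has squared norm $O(\Gamma_jh/M)$, by the counts above and (11).

Because the scales are dyadic, the error terms of all classes sum to at most a constant times

$$\frac{\Gamma_j}M\Big(\sum_{h\ge\tau}\frac{\tau^2}h+\sum_{h<\tau}h\Big)=O\Big(\frac{\Gamma_j\min\{\tau,1\}}M\Big)=O(D/M).$$

The Cauchy–Schwarz inequality now gives (10).

*Step 3: The loss and the scores.* Since $b+1/b<\beta+\mu$, we can fix $M$, depending only on $b,\beta,\Lambda$, so that (10) implies both inequalities of (5) strictly. By the support properties of (9), these are exactly the conditions of Lemma 1.

Multiply every $w^i_\ell$ by $1+\epsilon_0\ell$, with $\epsilon_0\in(0,1/R)$ so small that the finitely many strict inequalities persist. Append $d-R$ coordinates that have the same very large value in every state and zero gradient. Lemma 1 provides a loss on $\mathbb R^d$, to which we add $\frac\beta2\|\mathbf w_{\mathbf s}\|^2$.

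The supports of the gradients show that $\mathbf w^i$ is the retrained model of state $i$. In particular, $\mathbf w^0=\mathbf w^*$ and $F^*=0$.

There are finitely many retrained models, at most one per mask. Choose a smooth compactly supported $\chi(\mathbf w_{\mathbf c})$ with

$$\partial_\ell\chi(\mathbf w^i)=\frac{\Lambda}{1+(\Lambda-1)\phi^i_\ell}\in[1,\Lambda]\qquad(\ell<R),$$

and with all other client-side partial derivatives at retrained models equal to one. Since $\nabla F$ vanishes on the survivors, Assumption 2 holds for either sample.

In state $i$, the score of $\ell\in[i,R)$ is at least $\sigma\Lambda\theta_i(1+\epsilon_0\ell)$, with equality if $\tau_\ell\le\tau_i+2^{-M}$. Consequently, if $\tau_j-\tau_i\le2^{-M}$, the $j-i$ strictly lowest scores are those of the coordinates in $[i,j)$.

*Step 4: The schedule.* Fix $\delta\in(0,1)$, and let $t^*$ be the last round with $n_{t^*}\ge N^\delta n_*$. By Lemma 3, $f_t\le(1+2\alpha)N^{-\delta/\alpha}$ for $t\le t^*+1$. Thus $n_{t^*}\le2N^\delta n_*$ for large $N$. Take

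$$z=\lceil M+2^{M+1}\ln N\rceil,\qquad R=n_0+z,\qquad J=n_0-n_{t^*}.$$

The hypothesis $s\ge C\ln N$ ensures $z\le s$, that is, $R\le d$. For large $N$, we have $N^{1-\delta}/3\le R/r_J\le N$ and $r_J\ge N^\delta$, so (8) holds. Each of the first $t^*$ rounds advances $\tau_i$ by at most $-\ln(1-f_t)\le2^{-M}$.

By Step 3, the run reaches state $J$ in round $t^*$. Further pruning cannot lower the retrained loss, so

$$F(\mathbf w_t)\ge F_J\ge\tfrac12\big((N^{1-\delta}/3)^{\gamma'}-1\big)\qquad(t\ge t^*).$$

Setting the non-decoy coordinates $\ell<R$ of $\mathbf w^0$ to zero leaves at most $s$ weights. Hence $\mathcal E_s\le\frac\beta2R(2\Lambda\theta_0)^2=2\beta\Lambda^2c'$. Also $\mathcal E_s>0$, because all $d$ weights of $\mathbf w^0$ are nonzero.

Finally, $m(1-t^*/T)^\alpha\ge n_{t^*}-n_*\ge n_*$ and $m\le n_0$. The rounds $t\ge t^*$ therefore form a fraction at least $N^{-1/\alpha}$ of all rounds. Using $\|\nabla F\|^2\ge2\mu(F-F^*)$, and choosing $b$ close to $\beta$ and $\delta$ small, we obtain (4).

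### C. Proof of Theorem 3

We keep the notation of Appendix A and may assume $a>0$. Fix a small $\varepsilon\in(0,1/16)$, and let $X_t=c(E_t+a^2/\varepsilon^2)$. By (6), Lemma 2 and (7), for $t\le u$,

$$\|\mathbf z_t\|^2\le(1+\varepsilon^2)X_t,\quad\|\mathbf z_u-\mathbf z_t\|^2\le X_u-X_t,\quad\frac{X_{t+1}}{X_t}\le1+(1+\varepsilon^2)\gamma f_{t+1}.\tag{12}$$

Call $t$ *tight* if $0<f_{t+1}\le\varepsilon$ and $X_{t+1}-X_t\ge(1-\varepsilon)\gamma f_{t+1}X_t$. For a tight $t$, let $\Lambda\vartheta_t$ be the largest norm of a unit removed in round $t+1$. Inequality (a) of (7) gives $n_t\vartheta_t^2\ge(1-\varepsilon)X_t$.

By Assumption 2, every unit of $G_{t+1}$ has norm at least $\vartheta_t$ in $\mathbf z_t$. Moreover, $|G_{t+1}|\ge(1-\varepsilon)n_t$. With (12), this yields

$$\|\mathbf z_{t,G_{t+1}}\|^2\ge(1-2\varepsilon)X_t,\quad\|\mathbf z_{t,Z\setminus G_{t+1}}\|^2\le3\varepsilon X_t,\quad|G_{t+1}|\le(1+2\varepsilon)n_t.\tag{13}$$

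Suppose that $t<u$ are both tight and $x=n_u/n_t\in[1/8,1/2]$. By (12), $X_u/X_t\le x^{-(1+\varepsilon^2)\gamma}$. By (13), the set $G_{t+1}\setminus G_{u+1}$ has at least $(1-x-2\varepsilon)n_t$ units. Hence $\|\mathbf z_{t,G_{u+1}}\|^2\le(x+O(\varepsilon))X_t$. Splitting the inner product between $G_{u+1}$ and its complement gives

$$\langle\mathbf z_t,\mathbf z_u\rangle\le\big(\sqrt x+O(\sqrt\varepsilon)\big)\sqrt{X_tX_u}\le\big(2^{-(1-\gamma)/2}+O(\sqrt\varepsilon)\big)X_t.$$

On the other hand, (12) and (13) give

$$2\langle\mathbf z_t,\mathbf z_u\rangle\ge(1-2\varepsilon)(X_t+X_u)-(X_u-X_t)\ge(2-O(\varepsilon))X_t.$$

Since $\gamma<1$, these bounds contradict each other for small $\varepsilon$. Fix such an $\varepsilon$.

Let epoch $j$ consist of the indices $t$ with $2^{-j-1}<n_t/n_0\le2^{-j}$. By Lemma 3, $f_{t+1}\le\varepsilon$ throughout the first $\log_2N-O(1)$ epochs. In each of them, the sum of the $f_{t+1}$ is at least $1/2-\varepsilon\ge1/4$.

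Epochs $j$ and $j+2$ cannot both contain a tight index. Thus at least $\frac12\log_2N-O(1)$ of these epochs contain none. Summing the logarithmic growth and using Lemma 3,

$$\ln\frac{X_T}{X_0}\le(1+\varepsilon^2)\gamma\ln N-\frac{\varepsilon\gamma}8\log_2N+O(1)\le\Big(1-\frac\varepsilon{16}\Big)\gamma\ln N+O(1).$$

Since $X_0=O(\mathcal E_s)$, the theorem follows.

### D. Proof of Theorem 4

A quadratic loss requires the analogue of (10) for all linear combinations of increments. We obtain it by building the path in continuous time and letting the surviving units rotate or change sign.

*Step 1: Three filters.* The parameters $b\in(1,\beta)$ and $\gamma'>0$ are chosen below. Draw $h$ uniformly from $\{2^{-1},\dots,2^{-M}\}$. Independently, draw a function $\xi$ on $[0,\infty)$ with $|\xi|=1$ and $\xi(0)=1$. Put

$$\varphi(u)=\xi(u)e^{-u/2}\big(1+(\Lambda-1)e^{-u/h}\big),\qquad u\ge0,$$

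with $\varphi(u)=0$ for $u<0$, and let $\hat\varphi$ be its Laplace transform. Consider the causal convolutions on $L^2(0,\infty)$ with transfer functions

$$A(\lambda)=\frac{(\lambda-\gamma'/2)\hat\varphi(\lambda)}{\Lambda\sqrt b},\qquad B(\lambda)=\frac{\sqrt b\,h\lambda}{1+h\lambda},\qquad C(\lambda)=\frac{e^{-h\lambda}}{1+h\lambda}.$$

We show that the parameters can be chosen so that, uniformly over $\lambda=\mathrm i\omega$ with $\omega\in\mathbb R$,

$$\mathbb E[BA+C^2]=1+O(1/M),\qquad\mathbb E\big[|A|^2+|B|^2+2|C|^2\big]\le\beta+\mu-\delta_0+O(1/M).\tag{14}$$

Here $\delta_0>0$ and the implied constants do not depend on $M$.

*Units of size at least two.* Identify two coordinates of each unit with $\mathbb C$. Let $\gamma'=\Lambda^2(b-1)^2>1$ and $\xi(u)=e^{\mathrm i\nu u}$. The frequency $\nu$ is Cauchy with scale $(\gamma'-1)/2$, conditioned on $|\nu|\le\Omega$. With $\lambda'=\lambda+\frac12-\mathrm i\nu$,

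$$A=A_0+\frac{(\Lambda-1)(\lambda-\gamma'/2)}{\Lambda\sqrt b\,(\lambda'+1/h)},\qquad A_0=\frac{\lambda-\gamma'/2}{\Lambda\sqrt b\,\lambda'}.\tag{15}$$

For fixed $\Omega$ and $y=h(1+|\omega|)$, these formulas give

$$(A,B,C)=\begin{cases}(A_0,0,1)+O(y),&y\le1,\\(b^{-1/2},b^{1/2},0)+O(1/y),&y>1.\end{cases}\tag{16}$$

The sum of $\min\{y,1/y\}$ over the dyadic scales is at most four, so the errors average to $O(1/M)$. Both main terms have $BA+C^2=1$.

Scales add under convolution of Cauchy laws. Before conditioning on $|\nu|\le\Omega$, we therefore have

$$\mathbb E\frac1{(\omega-\nu)^2+1/4}=\frac{\gamma'}{\omega^2+\gamma'^2/4},\qquad\text{so}\qquad\mathbb E|A_0|^2+2=\frac{\gamma'}{\Lambda^2b}+2=b+\frac1b.$$

Conditioning multiplies $\mathbb E|A_0|^2$ by at most $1/\mathbb P(|\nu|\le\Omega)$. The second main term contributes $b+1/b$ as well. Since $b+1/b<\beta+\mu$, a large $\Omega$ gives (14). Here $\gamma'$ can be arbitrarily close to $\gamma$.

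*Single weights.* Let $\gamma'=3\gamma/8$, and let $\xi\in\{\pm1\}$ change sign at the points of a Poisson process of rate $\varsigma/2$. Then $\mathbb E\xi(u)\xi(u')=e^{-\varsigma|u-u'|}$. For $Y_r=\int_0^\infty\xi(u)e^{-(r+\mathrm i\omega)u}du$, direct integration gives

$$\mathbb EY_r=\frac1{r+\varsigma+\mathrm i\omega},\qquad\operatorname{Var}Y_r=\frac\varsigma r|\mathbb EY_r|^2.$$

Put $x=1+2\varsigma$. Given $h$, the mean of $A$ is (15) with $\lambda'=\lambda+x/2$, and this mean satisfies (16). The variance of $A$ is $(x-1)|A_0|^2+O(\sqrt h)$, and $\sqrt h$ averages to $O(1/M)$.

The first part of (14) follows as before. In the second part, the two regimes contribute at most

$$2+\frac{\max\{x,\gamma'^2/x\}}{\Lambda^2b}\qquad\text{and}\qquad b+\frac1b+\frac{x-1}{\Lambda^2b}.$$

Both are below $\beta+\mu$ provided that

$$\max\{x,\gamma'^2/x\}<\gamma b/\beta,\qquad x-1<\Lambda^2(\beta-b)(b-\mu).$$

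If $1<\gamma<9/4$, take $x=1$ and $b$ close to $\beta$. If $\gamma\ge9/4$, take $x=1+2\gamma/9$ and $b=1+\frac23(\beta-1)$. Then $\max\{x,\gamma'^2/x\}\le2\gamma/3<\gamma b/\beta$, and $\Lambda^2(\beta-b)(b-\mu)>2\gamma/9$. Thus (14) holds.

*Step 2: A continuous path.* Define $Ua=(Aa,Ca)$ and $Va=(B^*a,C^*a)$, where $B^*,C^*$ are the adjoints. Squared norms and inner products are averaged over $(h,\xi)$. We call the two components *ordinary* and *decoy*. By Plancherel's theorem and (14),

$$\|V^*U-\mathrm{Id}\|=O(1/M),\qquad\|Ua\|^2+\|Va\|^2\le\big(\beta+\mu-\delta_0+O(1/M)\big)\|a\|^2.\tag{17}$$

Let $J=T-\lceil\alpha2^M\rceil$ and $\tau_t=-\alpha\ln(1-t/T)$, so that $\tau_t-\tau_{t-1}\le2^{-M}$ for $t\le J$. Put $a(v)=\sqrt{\gamma'}e^{\gamma'v/2}$ and $a_t=a\mathbf 1_{[0,\tau_t]}$. For $0\le t\le J$, define

$$\mathbf w_t=U(a-a_t),\qquad\mathbf g_t=-Va_t.$$

Causal convolution is well defined on locally square-integrable functions. We restrict the decoy component to $v\le\tau_J$. For inputs supported in $[0,\tau_J]$, this preserves (17), because $V$ maps them to functions supported there.

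The path has three properties:

- The function $\mathbf g_t$ is supported on $v\le\tau_t$.
- The ordinary component of $\mathbf w_t$ is $\sqrt{\gamma'/(b\Lambda^2)}\,e^{\gamma'\tau_t/2}\varphi(v-\tau_t)$, because the factor $\lambda-\gamma'/2$ cancels the pole of $\hat a$.
- The decoy component of $\mathbf w_t$ is nonnegative, nonincreasing in $t$, and zero for $v\le\tau_t+h$. This holds because $C$ has a nonnegative kernel supported on $[h,\infty)$.

*Step 3: Discretization.* For each $h$, project the decoy component onto the normalized indicators of a fine partition that refines $\{\tau_t\}$. This gives a finite number $z$ of decoy units, independent of $m$. It changes the finitely many inner products of the path as little as we wish.

Assign each decoy to the first round at whose start it is zero. A cell inside $(\tau_{t-1},\tau_t]$ is assigned to round $t$ or earlier, and its gradient vanishes before state $t$.

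Next, create $m$ ordinary units. Assign to each round $t\le J$ as many as are needed to complete its quota under (1). Assign the rest to $t=J+1$, and set $\tau_{J+1}=\infty$. As $m\to\infty$, the fraction assigned to $t$ tends to $e^{-\tau_{t-1}}-e^{-\tau_t}$.

Each ordinary unit independently draws $(h,\xi,v)$, where $v$ has density proportional to $e^{-v}$ on its interval $(\tau_{t-1},\tau_t)$. Its weights and gradients are $m^{-1/2}e^{v/2}$ times the values of the ordinary components at $(h,\xi,v)$. By the law of large numbers, for large $m$ some outcome reproduces all inner products as accurately as we wish.

The remaining $d_f-z$ units have a large constant value and zero gradient. All unused coordinates are zero.

In each state, the norms of the surviving ordinary units are $O(m^{-1/2})$ and lie within a factor $\Lambda$ of each other. Choose multipliers in $[1,\Lambda]$ that equalize their scores, and give all other units multiplier one. Then multiply the weights of the ordinary units assigned to $t$ by $1+\epsilon_0t$, with $\epsilon_0>0$ arbitrarily small.

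Nonzero decoys have sizes independent of $m$. For large $m$, the lowest scores at $\mathbf w_{t-1}$ are therefore exactly those of the units assigned to round $t$.

*Step 4: The Hessian.* Let $\mathbf U$ and $\mathbf V$ be the real matrices whose $t$-th columns are $\mathbf w_t-\mathbf w_{t-1}$ and $\mathbf g_t-\mathbf g_{t-1}$, each divided by $\|a_t-a_{t-1}\|$. The functions $a_t-a_{t-1}$ are orthogonal, so these matrices inherit (17).

The matrix $\mathbf L=\mathbf V^{\mathsf T}\mathbf U$ is lower triangular, since removed units stay at zero. It is within $O(1/M)$ of the identity. Put $\tilde{\mathbf V}=\mathbf V\mathbf L^{-\mathsf T}$. Its $t$-th column combines the first $t$ columns of $\mathbf V$, so it is supported on units removed by round $t$. For a large $M$, independent of $T$,

$$\tilde{\mathbf V}^{\mathsf T}\mathbf U=\mathbf I,\qquad\mathbf U^{\mathsf T}\mathbf U+\tilde{\mathbf V}^{\mathsf T}\tilde{\mathbf V}\prec(\beta+\mu)\mathbf I.$$

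Let $\mathbf Y=\tilde{\mathbf V}-\mu\mathbf U$ and $\boldsymbol\Sigma=\mathbf Y^{\mathsf T}\mathbf U=\mathbf I-\mu\mathbf U^{\mathsf T}\mathbf U$. Since $\mu\beta=1$, the last display gives $\mathbf Y^{\mathsf T}\mathbf Y\prec(\beta-\mu)\boldsymbol\Sigma$. Hence $\boldsymbol\Sigma\succ0$, and

$$\mathbf H=\mu\mathbf I+\mathbf Y\boldsymbol\Sigma^{-1}\mathbf Y^{\mathsf T}$$

is symmetric, has spectrum in $[\mu,\beta]$, and satisfies $\mathbf H\mathbf U=\tilde{\mathbf V}$.

Take $F(\mathbf w)=\frac12(\mathbf w-\mathbf w_0)^{\mathsf T}\mathbf H(\mathbf w-\mathbf w_0)$. Its gradient at $\mathbf w_t$ is supported on removed units, so the run follows our path through round $J$. Therefore

$$F(\mathbf w_T)\ge F(\mathbf w_J)=\tfrac12\|a_J\|^2=\tfrac12\Big(\big(T/\lceil\alpha2^M\rceil\big)^{\alpha\gamma'}-1\Big).$$

Setting the $m$ ordinary units of $\mathbf w_0$ to zero bounds $\mathcal E_{d_f}$ independently of $T$. Also $\mathcal E_{d_f}>0$, since at most $z<m$ units of $\mathbf w_0$ vanish. This proves the theorem.

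### E. Proof of Corollary 1

For $T\ge3m$, schedule (1) removes at most one weight per round. The first removal occurs in round 1, and consecutive removals are at least $T/(3m)-1$ rounds apart. Take the instance of Appendix B for $T=3m$, $s=d_f$ and accuracy $\epsilon/2$. It has $N\ge m/2$, and we keep it fixed as $T$ grows. Its server-side weights are decoupled from the client-side weights.

The quantizer of [1] is unbiased, maps zero entries to zero, and increases the Euclidean norm by a factor of at most $\sqrt d$. Suppose that all clients hold the mask of state $i<J$. Let $\Delta$ be the expected squared distance of their models from $\mathbf w^i$, averaged over the clients. By strong convexity, smoothness and the boundedness of $\nabla\chi$, one local step gives

$$\Delta^+\le(1-2\eta\mu)\Delta+C'\eta^2(\Delta+1),$$

where $C'$ is independent of $\eta$ and $T$. Aggregation preserves the common mask and does not increase $\Delta$.

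Since $\eta\to0$ and $\eta T\to\infty$, client models that enter state $i$ in a bounded set converge in probability to $\mathbf w^i$ by the next removal. At $\mathbf w^i$, coordinate $i$ has the strictly lowest score for either sample. By continuity, all clients remove it with probability tending to one, and they enter state $i+1$ in a bounded set.

By induction over the $J$ states, with probability tending to one all clients remove coordinates $0,\dots,J-1$. From then on, the averaged model has loss at least $F_J$ and squared gradient norm at least $2\mu F_J$. This period contains all rounds with $m(1-t/T)^3<1$, which form a fraction at least $m^{-1/3}$ of the total. Since $F_J\ge N^{\gamma-\epsilon/2}\mathcal E_{d_f}$, both bounds follow for large $m$.
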